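# A Short Convergence Proof for an Inexact Proximal Method in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Papa Quiroz, Mallma Ramirez and Oliveira for an inexact proximal method applied to a lower semicontinuous, locally Lipschitz, quasiconvex function. Their hypotheses include a regular proximal distance, bounded parameters, summable errors obeying an angle condition, and a feasible point at least as good as every iterate. Under them we show that the iterates converge either to a global minimizer or to a point with a zero Clarke subgradient, and hence to a stationary point. The proof adapts a dichotomy of Goudou and Munier and obtains convergence and stationarity from one telescoping sum. The angle condition only keeps the limit in the domain of the objective, and it can be omitted when the objective is finite on the feasible set.

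**Keywords:** Proximal point methods, quasiconvex minimization, proximal distances, Clarke subdifferential, quasi-Fejér convergence.

## 1 Introduction

Interior proximal methods replace the quadratic term of the proximal point algorithm, see Rockafellar (1976), by a distance-like function that keeps the iterates strictly feasible. Auslender and Teboulle (2006) gave a common framework for these methods in the convex case. We consider the problem

$$\min\{f(x):x\in\bar C\},\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, open and convex, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, locally Lipschitz and quasiconvex. The following works are the closest to ours.

Goudou and Munier (2009) studied gradient systems and a proximal discretization for smooth quasiconvex functions in a Hilbert space. Their argument separates two cases, according to whether the values approach the minimum. When they do not, a ball contained in a lower sublevel set forces the trajectory to have finite length. Khatibzadeh and Mohebbi (2016, Theorem 3.4) used this idea for exact proximal steps on weakly convex quasiconvex functions in Hadamard spaces. The same authors (2017) treated summable perturbations in the smooth unconstrained Hilbert setting. Inscribed balls also appear in the analysis of quasiconvex subgradient methods, see Kiwiel (2001).

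Langenberg and Tichatschke (2012) obtained convergence to a stationary point of (1.1) for Bregman distances and the Clarke subdifferential.

Papa Quiroz, Mallma Ramirez and Oliveira (2015), cited below as [PMO], passed to general proximal distances and to inexact steps controlled by an angle condition. Their main result, Theorem 4.3, is the subject of this paper. Their later work (2018) covers quasimonotone variational inequalities under an extra condition on the solution set.

The proof in [PMO] is the only one we know at this level of generality. It establishes descent, then quasi-Fejér convergence, then convergence of the iterates, using a theorem of Aussel (1998) and a lemma of Polyak (1987). Stationarity comes last, from a separate subsequence analysis at each feasible test point. Two of these steps need further argument:

- Proposition 4.2 of [PMO] passes from $f(z)\le f(x)$ to $\langle g,z-x\rangle\le0$ for a Clarke subgradient $g$ at $x$. This implication can fail when the values are equal. An example is $f=\min\{|\cdot|,1\}$ with $x=g=1$ and $z=2$.

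- In the proof of stationarity, the subsequence depends on the test point. The theorem asserts that a single subgradient works for all test points.

We take a shorter route on which neither difficulty arises. Let $x^k$, $g^k$ and $\lambda_k$ be the iterates, subgradients and proximal parameters. If no feasible value lies below $\liminf f(x^k)$, the iterates converge to a minimizer. Otherwise an inscribed ball gives

$$\sum_{k}\frac{\|g^k\|}{\lambda_k}<+\infty,\tag{1.2}$$

and this estimate shows both that the iterates converge and that zero is a subgradient at the limit. The analysis over test points disappears, and convergence of the iterates no longer depends on descent. We use no result of [PMO], and we quote only two textbook properties of the Clarke subdifferential.

The two cases and the ball are taken from Goudou and Munier. For exact Euclidean steps, (1.2) is their finite length property. Our contribution is to observe that, when written for subgradients instead of step lengths, this argument handles constraints, nonsmoothness, errors and general proximal distances together.

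Section 2 contains the facts needed on subgradients, and Section 3 recalls proximal distances. Section 4 states the method and proves the theorem. Section 5 concludes.

## 2 Basic Results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $a^\pm=\max\{\pm a,0\}$ for $a\in\mathbb R$. The domain of $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$, and $f$ is proper if this set is nonempty.

### 2.1 Clarke Subdifferential

**Definition 2.1** *The function $f$ is locally Lipschitz if it is finite and Lipschitz near each point of $\operatorname{dom}(f)$. For such $f$ and $x\in\operatorname{dom}(f)$, set*

$$f^\circ(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t},\qquad \partial^\circ f(x)=\{g:\langle g,v\rangle\le f^\circ(x,v)\ \ \forall v\in\mathbb R^n\}.$$

*Outside $\operatorname{dom}(f)$ we put $\partial^\circ f(x)=\emptyset$.*

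**Definition 2.2** *A point $\bar x\in\bar C$ is stationary for (1.1) if there is $\bar g\in\partial^\circ f(\bar x)$ such that $\langle\bar g,x-\bar x\rangle\ge0$ for all $x\in\bar C$.*

**Proposition 2.1** *Let $f$ be locally Lipschitz and $\bar x\in\operatorname{dom}(f)$.*

a. *If $y^j\to\bar x$, $w^j\in\partial^\circ f(y^j)$ and $w^j\to w$, then $w\in\partial^\circ f(\bar x)$.*

b. *If $\bar x$ solves (1.1), then it is stationary.*

**Proof.** These are the closed graph property and Fermat's rule. See Clarke (1990), Proposition 2.1.5(b) for **a**, and the corollary to Proposition 2.4.3 together with Proposition 2.4.4 for **b**. ∎

### 2.2 Quasiconvex Functions

The function $f$ is quasiconvex if $f(y+t(z-y))\le\max\{f(y),f(z)\}$ for all $y,z\in\mathbb R^n$ and $t\in[0,1]$. The next lemma is a small variant of a known property, see Aussel (1998), Theorem 2.1. Its hypothesis allows the case of equal values that we need.

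**Lemma 2.1** *Let $f$ be locally Lipschitz and quasiconvex, $g\in\partial^\circ f(x)$ and $z\in\mathbb R^n$. If $f(z)\le f(y)$ for all $y$ near $x$, then $\langle g,z-x\rangle\le0$. In particular, this holds when $f(z)<f(x)$.*

**Proof.** Let $L$ be a Lipschitz constant of $f$ near $x$. For $y$ near $x$ and small $t>0$, quasiconvexity gives $f(y+t(z-y))\le f(y)$. Hence

$$f(y+t(z-x))-f(y)\le f(y+t(z-x))-f(y+t(z-y))\le Lt\|y-x\|.$$

Dividing by $t$ and taking the upper limit, we get $\langle g,z-x\rangle\le f^\circ(x,z-x)\le0$. The last assertion follows from the continuity of $f$ at $x$. ∎

## 3 Proximal Distance

The following notions are due to Auslender and Teboulle (2006). We take them in the form used in [PMO].

**Definition 3.1** *A proximal distance on $C$ is a function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ with the following properties for every $y\in C$. The function $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$. Its domain lies in $\bar C$, its convex subdifferential has domain $C$, and $d(y,y)=0$.*

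We write $\nabla_1d$ for the gradient in the first variable.

**Definition 3.2** *We write $(d,H)\in\mathcal F_+(\bar C)$ if $d$ is a proximal distance and $H:\bar C\times C\to[0,+\infty)$ satisfies the following for every $z\in\bar C$.*

**(H1)** *For $a,b\in C$, $H(a,a)=0$ and $\langle z-b,\nabla_1d(b,a)\rangle\le H(z,a)-H(z,b)$.*

**(H2)** *The sublevel sets of $H(z,\cdot)$ are bounded.*

**(H3)** *If $\{y^k\}\subset C$ and $y^k\to z$, then $H(z,y^k)\to0$.*

**(H4)** *If $\{y^k\}\subset C$ is bounded and $H(z,y^k)\to0$, then $y^k\to z$.*

Two examples with $d=H$ are $\frac12\|x-y\|^2$ on $\mathbb R^n$ and the Kullback–Leibler distance on the positive orthant.

## 4 Proximal Interior Method

### 4.1 The algorithm

Fix $x^0\in C$ and parameters $\lambda_k>0$. At step $k\ge1$, the method of [PMO] selects $x^k\in C$ and $g^k\in\partial^\circ f(x^k)$ whose residual

$$e^k=g^k+\lambda_k\nabla_1d(x^k,x^{k-1})\tag{4.3}$$

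satisfies the angle condition

$$\|x^{k-1}-x^k-e^k\|\le\max\{\|e^k\|,\|x^k-x^{k-1}\|\}.\tag{4.4}$$

In particular, $x^k\in\operatorname{dom}(f)$ for $k\ge1$. As in [PMO], the convergence theorem concerns an arbitrary infinite run of the method. From now on $x^k\in C$, $g^k\in\partial^\circ f(x^k)$ and $e^k$ are infinite sequences satisfying (4.3). Condition (4.4) is assumed only where stated.

### 4.2 Convergence Results

We use the following hypotheses.

**Assumption A.** $f$ is proper, lower semicontinuous, locally Lipschitz and quasiconvex.

**Assumption B.** $(d,H)\in\mathcal F_+(\bar C)$, and

$$\sum_{k=1}^\infty\frac{\|e^k\|}{\lambda_k}<+\infty,\qquad\sum_{k=1}^\infty\frac{|\langle e^k,x^k\rangle|}{\lambda_k}<+\infty.\tag{4.5}$$

**Assumption C.** The set $U_+=\{x\in\bar C:f(x)\le\inf_kf(x^k)\}$ is nonempty.

All three are hypotheses of Theorem 4.3 of [PMO], where the last is a standing assumption made before Proposition 4.2. It holds whenever (1.1) has a solution.

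For $z\in\bar C$ put

$$a_k(z)=\frac{\langle g^k,z-x^k\rangle}{\lambda_k}.$$

The next lemma is the usual quasi-Fejér argument, as in Polyak (1987) and Auslender and Teboulle (2006), with the negative terms kept in the sum.

**Lemma 4.1** *Under Assumption B, let $z\in\bar C$ satisfy $\sum_ka_k(z)^+<+\infty$. Then $\sum_ka_k(z)^-<+\infty$, $\{H(z,x^k)\}$ converges, and $\{x^k\}$ is bounded. If $z$ is also a cluster point of $\{x^k\}$, then $x^k\to z$.*

**Proof.** By (H1) and (4.3),

$$H(z,x^k)-H(z,x^{k-1})\le\frac{\langle g^k-e^k,z-x^k\rangle}{\lambda_k}\le a_k(z)+\epsilon_k,$$

where $\epsilon_k=(\|e^k\|\|z\|+|\langle e^k,x^k\rangle|)/\lambda_k$ is summable by (4.5). Therefore the finite nonnegative numbers

$$s_N=H(z,x^N)+\sum_{k\le N}a_k(z)^-+\sum_{k>N}\big(a_k(z)^++\epsilon_k\big)$$

are nonincreasing in $N$. In particular, $\sum_ka_k(z)^-\le s_0$. Since $s_N$ and both sums converge as $N\to\infty$, so does $H(z,x^N)$. By (H2), $\{x^k\}$ is bounded. If $z$ is a cluster point, (H3) shows that the limit of $H(z,x^k)$ is zero, and (H4) gives $x^k\to z$. ∎

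**Theorem 4.1** *Suppose that Assumptions A, B and C hold, that $\sum_k1/\lambda_k=+\infty$, and that*

$$\ell:=\liminf_{k\to\infty}f(x^k)<+\infty.$$

*Then $\{x^k\}$ converges to a point $\bar x\in\bar C\cap\operatorname{dom}(f)$ which solves (1.1) or satisfies $0\in\partial^\circ f(\bar x)$. In either case $\bar x$ is stationary.*

**Proof.** *Case 1: $f\ge\ell$ on $\bar C$.* Any $z\in\bar C$ with $f(z)\le\ell$ minimizes $f$ on $\bar C$, and $\bar C$ is a neighborhood of every $x^k$. Lemma 2.1 gives $a_k(z)\le0$ for all $k$, so Lemma 4.1 applies to every such $z$.

Taking $z\in U_+$ shows that $\{x^k\}$ is bounded. Choose a subsequence with $f(x^{k_j})\to\ell$ and $x^{k_j}\to\bar x\in\bar C$. By lower semicontinuity, $f(\bar x)\le\ell$. We may therefore take $z=\bar x$, which gives $x^k\to\bar x$. This point solves (1.1), and it is stationary by Proposition 2.1**b**.

*Case 2: $f(z)<\ell$ for some $z\in\bar C$.* Fix $c$ with $f(z)<c<\ell$. By continuity at $z$, there is $r>0$ such that $f(z+v)\le c$ whenever $\|v\|\le r$. For all large $k$ we have $f(x^k)>c$, so Lemma 2.1 gives $\langle g^k,z+v-x^k\rangle\le0$ for all these $v$. Maximizing over $v$, we obtain

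$$a_k(z)\le-r\,\frac{\|g^k\|}{\lambda_k}\qquad\text{for all large }k.\tag{4.6}$$

By Lemma 4.1, $\{x^k\}$ is bounded and $\sum_k\|g^k\|/\lambda_k<+\infty$.

Let $\bar x$ be any cluster point. The numbers $|a_k(\bar x)|\le\|\bar x-x^k\|\,\|g^k\|/\lambda_k$ are summable, so Lemma 4.1 gives $x^k\to\bar x$. By lower semicontinuity, $f(\bar x)\le\ell<+\infty$. Since $\sum_k1/\lambda_k=+\infty$, a subsequence of $\{g^k\}$ tends to zero. Proposition 2.1**a** yields $0\in\partial^\circ f(\bar x)$, so $\bar x$ is stationary with $\bar g=0$. ∎

To recover the theorem of [PMO], it remains to see that (4.4) makes $\ell<+\infty$. This is their descent computation, which we include.

**Theorem 4.2 (Theorem 4.3 of [PMO])** *Suppose that Assumptions A, B and C and condition (4.4) hold, and that $\{\lambda_k\}$ is bounded above. Then $\{x^k\}$ converges to a point $\bar x\in U_+$, and there is $\bar g\in\partial^\circ f(\bar x)$ such that*

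$$\langle\bar g,x-\bar x\rangle\ge0\qquad\text{for all }x\in\bar C.$$

**Proof.** Let $u=x^{k-1}-x^k$. By (4.4), $\|u-e^k\|^2\le\|u\|^2+\|e^k\|^2$, that is, $\langle e^k,u\rangle\ge0$. If $u\ne0$, strict convexity gives

$$\langle\nabla_1d(x^k,x^{k-1}),u\rangle<d(x^{k-1},x^{k-1})-d(x^k,x^{k-1})\le0.$$

Then $\langle g^k,u\rangle>0$ by (4.3), and Lemma 2.1 excludes $f(x^{k-1})<f(x^k)$. Thus $\{f(x^k)\}$ is nonincreasing and $\ell=\inf_kf(x^k)\le f(x^1)<+\infty$. Bounded parameters satisfy $\sum_k1/\lambda_k=+\infty$, so Theorem 4.1 applies. Lower semicontinuity places the limit in $U_+$. ∎

**Remark 4.1** The statement in [PMO] prints $\bar x\in C$, which must be read as $\bar x\in\bar C$. Indeed, take $C=(0,+\infty)$, $f(x)=|x|$, $d(x,y)=H(x,y)=x\ln(x/y)-x+y$, $\lambda_k=1$ and $e^k=0$. All the hypotheses hold, and $x^k=x^0\exp(-k)$ tends to the boundary point $0$.

**Remark 4.2** Theorem 4.4 of [PMO] replaces (H3) by the following condition: $H$ is continuous on $C\times C$, and $H(z,y^k)\to+\infty$ whenever $z\in\bar C$ and $\{y^k\}\subset C$ tends to a boundary point different from $z$. Theorem 4.2 holds in this version too.

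We used (H3) only in the last assertion of Lemma 4.1, so we need only recheck that $\{x^k\}$ converges. Under (4.4), every cluster point $w$ satisfies $f(w)\le\ell$. In both cases above, $\{x^k\}$ is therefore bounded and $\{H(w,x^k)\}$ converges for every cluster point $w$. If one such $w$ lies in $C$, continuity makes this limit zero, and (H4) gives $x^k\to w$. Otherwise all cluster points lie on the boundary, and the new condition forbids two distinct ones.

**Corollary 4.1** *Suppose that Assumptions A, B and C hold, that $\sum_k1/\lambda_k=+\infty$, and that $f$ is finite on $\bar C$. Then the conclusion of Theorem 4.1 holds, without (4.4).*

**Proof.** If $\ell=+\infty$, we are in Case 2, where the boundedness of $\{x^k\}$ was proved without using $\ell<+\infty$. Since $f$ is continuous on $\bar C$, the sequence $\{f(x^k)\}$ is then bounded, a contradiction. So Theorem 4.1 applies. ∎

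**Example 4.1** For extended-valued $f$, the hypothesis $\ell<+\infty$ cannot be removed from Theorem 4.1. Take $C=\mathbb R$, $d(x,y)=H(x,y)=\frac12(x-y)^2$ and $\lambda_k=1$. Let $f(x)=1/x-\sin(1/x)$ for $x>0$, and $f(x)=+\infty$ otherwise. This function is nonincreasing and satisfies Assumption A. For $x^k=1/(2\pi(k+1))$ we have $g^k=0$ and $e^k=x^k-x^{k-1}$, so (4.5) holds and $x^0\in U_+$. However, $x^k\to0\notin\operatorname{dom}(f)$.

### 4.3 Differentiable Case

In [PMO], sufficient conditions for global optimality of the limit are derived from a theorem of Arrow and Enthoven (1961). Here such a condition is already contained in the convergence theorem.

**Corollary 4.2** *Under the hypotheses of Theorem 4.1 or Theorem 4.2, suppose that $f$ is continuously differentiable near the limit $\bar x$ and that $\nabla f(\bar x)\ne0$. Then $\bar x$ solves (1.1).*

**Proof.** The set $\partial^\circ f(\bar x)=\{\nabla f(\bar x)\}$ does not contain zero, so the first alternative of Theorem 4.1 holds. ∎

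## 5 Conclusion and Future Works

- The main theorem of [PMO] follows from one inequality for subgradients, one telescoping sum and an inscribed ball. The same proof weakens boundedness of the parameters to $\sum_k1/\lambda_k=+\infty$, and it removes the angle condition when $f$ is finite on $\bar C$.

- The second condition in (4.5) follows from the first once $\{x^k\}$ is known to be bounded. It is removed in [PMO] for a subclass of proximal distances. We do not settle whether it can be removed from Theorem 4.2 for the whole class $\mathcal F_+(\bar C)$.

## References

Arrow KJ, Enthoven AC (1961) Quasi-concave programming. Econometrica 29: 779-800.

Auslender A, Teboulle M (2006) Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16: 697-725.

Aussel D (1998) Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach. J. Optim. Theory Appl. 97: 29-45.

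Clarke FH (1990) Optimization and Nonsmooth Analysis. SIAM, Philadelphia.

Goudou X, Munier J (2009) The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Math. Program. 116: 173-191.

Khatibzadeh H, Mohebbi V (2016) Proximal point algorithm for quasi-convex minimization problems in metric spaces. arXiv:1611.01830.

Khatibzadeh H, Mohebbi V (2017) Non-homogeneous continuous and discrete gradient systems: the quasi-convex case. Bull. Iranian Math. Soc. 43.

Kiwiel KC (2001) Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 90: 1-25.

Langenberg N, Tichatschke R (2012) Interior proximal methods for quasiconvex optimization. J. Glob. Optim. 52: 641-661.

[PMO] Papa Quiroz EA, Mallma Ramirez L, Oliveira PR (2015) An inexact proximal method for quasiconvex minimization. European J. Oper. Res. 246: 721-729. Statement numbers and our comments refer to the Optimization Online preprint dated January 10, 2015.

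Papa Quiroz EA, Mallma Ramirez L, Oliveira PR (2018) An inexact algorithm with proximal distances for variational inequalities. RAIRO Oper. Res. 52: 159-176.

Polyak BT (1987) Introduction to Optimization. Optimization Software, New York.

Rockafellar RT (1976) Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14: 877-898.
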